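# WHAT DO LITERAL SAFETY ANCHORS COST? SHARP PRICES FOR CERTIFIED PROGRESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A provider can restrict fine-tuning with the gradients of actual examples or with linear combinations of them. Combinations are easier to design, but they need not preserve any particular output. We ask how much certified task progress is lost by insisting on examples. Against a design of rank $k$, the worst-case loss factor is exactly $1+\sqrt k$ under the spectral gate and exactly $1+k$ under the pointwise envelope. Neither depends on dimension, pool size, or conditioning. If global drift risk may rise by $\eta$, the rank also disappears, and the optimal factor is $(1+o(1))/\eta$. For Gaussian gradients, a sampled pool loses only a universal constant under the population spectral gate. In dimension $p$, the best example subset can be approximated within $O(\sqrt p)$ and $O(p)$ for the two certificates, and improving either exponent is NP-hard. These guarantees concern one task. For the worse of two tasks, the loss is unbounded already at rank two.

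## 1 INTRODUCTION

Anchoring an example removes its first-order drift. It can also move that drift onto other examples, or remove the direction a task needs. A good subset must therefore span enough of the gradient pool while staying away from the task.

Anonymous (2026) distinguishes *literal* anchors, which are rows of a gradient matrix, from *aggregate* anchors, which are combinations of rows. That work determines the minimum rank and best task utility of aggregates and leaves literal selection unsolved. Its evidence about literal anchors is discouraging. In one experiment, the aggregate design passes 13 of 20 trials and anchoring the whole pool passes none. Its Appendix A.4 shows that a uniformly random direction is exponentially unlikely to approximate a prescribed constraint normal.

We ask whether literal anchors can recover the *progress* of an aggregate design without imitating its normals. They can, at a price determined by the risk statement to be kept (Table 1).

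Table 1: Worst-case factor lost in task progress. Each entry has a matching upper and lower bound.

| Statement to be kept | Comparator | Price | Literal anchors used |
|---|---|---|---|
| Spectral gate | Rank $k$ | $1+\sqrt k$ | Not bounded in terms of $k$ |
| Pointwise envelope | Rank $k$ | $1+k$ | At most $k$ |
| Global drift risk, up to $+\eta$ | Any rank | $(1+o(1))/\eta$ as $\eta\to0$ | Unrestricted |

Our replacements never enlarge the radius, so they remain valid for nonlinear models under the original curvature bound. Our lower bounds use affine models and allow any literal radius. Complete arguments are in Appendices A–E.

## 2 CONTRACT, QUANTITIES, AND PRIOR WORK

**Pool and regions.** There are $N$ protected examples, with probabilities $\nu_i>0$, base margins $m_i>0$, and margin gradients $g_i\in\mathbb R^p$. The gradients are the rows of $G$, and $C=\sum_i\nu_i g_ig_i^\top$. Section 6 treats pools sampled from a larger population. Constraints are enforced exactly. An orthogonal projector $P$ and a radius $\rho$ define a region and its first-order progress on a task direction $d$:

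$$\mathcal K(P,\rho)=\{\Delta:P\Delta=\Delta,\ \|\Delta\|\le\rho\},\qquad S_d(P,\rho)=\rho\|Pd\|. \tag{1}$$

The region's *rank* is its number of constraints, $k=p-\operatorname{rank}P$. It is *literal* if $P=P_I$, the projector onto $\{v:g_i^\top v=0\text{ for all }i\in I\}$. It is *aggregate* if $P$ projects onto $\ker(FG)$ for some $F$.

We call the region to be replaced the *comparator*, and assume $k\ge1$ and positive progress. The upper bounds allow any comparator, even one whose normals lie outside the pool's span. The lower bounds use aggregates.

**Three risk statements.** Let $L$ bound every margin Hessian in operator norm on the comparator's ball. The flip risk $R(P,\rho)$ is the largest mass of examples whose margins one permitted update makes nonpositive. Anonymous (2026) bounds it in two ways. With $\kappa_C(P)=\lambda_{\max}(PCP)$, $\gamma>0$, and $b\ge\nu(m\le\gamma)$, the *spectral gate* uses

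$$b+\frac{\big(\rho\sqrt{\kappa_C(P)}+L\rho^2/2\big)^2}{\gamma^2}. \tag{2}$$

The *pointwise envelope* uses the mass of

$$\mathcal E(P,\rho)=\{i:\rho\|Pg_i\|+L\rho^2/2\ge m_i\}. \tag{3}$$

Both also bound the *global drift risk*

$$D(P,\rho)=\sup_{\Delta\in\mathcal K(P,\rho)}\nu\{i:|g_i^\top\Delta|+L\rho^2/2\ge m_i\}, \tag{4}$$

by Markov's inequality and Cauchy–Schwarz, respectively. Taylor's theorem gives $R\le D$. For affine margins and $L=0$, symmetry of the region gives $D\le2R$.

**Subset selection.** Orthogonal Gradient Descent stores example gradients, while its sketched variant stores combinations (Farajtabar et al., 2020; Min et al., 2025). The corresponding comparison in matrix approximation is column subset selection. Choosing $k$ columns costs a factor $k+1$ in squared Frobenius error (Deshpande et al., 2006) and in maximum residual norm (Binev et al., 2011). In spectral norm, a fixed number of columns incurs a factor that grows with the pool (Boutsidis et al., 2011).

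These results do not bound progress, because the selected span may contain $d$. Generalized subset selection includes a target, but seeks to approximate it (Cai et al., 2023). We need small residuals for the pool and a large residual for the target at the same time. We know of no earlier bound on this trade-off in terms of $k$ alone.

**Tools and hardness.** The expectation identity in Appendix A is known for determinantal sampling (Dereziński et al., 2020; Mutný et al., 2020). Maximum-volume selection is classical (Goreinov and Tyrtyshnikov, 2001). Our exponential penalty comes from Bradley and Mangasarian (1998), and second-order conditions for concave penalties appear in Chen et al. (2010). The sampling arguments use compression and the small-ball method (Littlestone and Warmuth, 1986; Mendelson, 2015).

The closest hardness result is the $n^{1-\xi}$ inapproximability of deepest-descent circuit steps in linear programming (Borgwardt et al., 2020). Its reduction uses one-sided constraints to orient cycles. We also encode paths as minimal supports, but our regions are symmetric and require a different gap construction.

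## 3 THE EXACT PRICE UNDER THE SPECTRAL GATE

The bound (2) increases with $\rho$ and with $\rho^2\kappa_C(P)$. A replacement that increases neither quantity passes whenever the comparator does.

**Theorem 1 (Spectral price).** *Let $(P,\rho)$ have rank $k$, and put $\tau=\kappa_C(P)$. There is a random literal region $(P_I,\rho_I)$, whose law depends only on the pool and $(k,\tau,\rho)$, such that every outcome satisfies*

$$\rho_I\le\rho,\qquad \rho_I^2\kappa_C(P_I)\le\rho^2\tau, \tag{5}$$

*and*

$$\mathbb E[\rho_I^2P_I]\succeq\frac{\rho^2P}{(1+\sqrt k)^2}. \tag{6}$$

*Consequently, for every $d$, some literal region satisfying (5) has progress at least $S_d(P,\rho)/(1+\sqrt k)$. For every $k$, no smaller factor is possible, even without the restriction $\rho_I\le\rho$.*

The proof draws a subset of unrestricted size and adapts the radius to the draw (Appendix A). Only the $k$ largest eigenvalues of $C$ must be charged to the subset, while its retained task length is controlled by the full resolvent of $C$. One distribution serves every task in mean square. For a specified task, a deterministic pass through the pool finds a suitable subset.

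## 4 THE EXACT PRICE UNDER THE POINTWISE ENVELOPE

The envelope protects individual examples, and its price is higher. Here the number of constraints need not increase.

**Theorem 2 (Pointwise price).** *For every rank-$k$ region $(P,\rho)$ and task $d$, there are $|I|\le k$ and $\rho'\le\rho$ with*

$$\mathcal E(P_I,\rho')\subseteq\mathcal E(P,\rho),\qquad S_d(P_I,\rho')=\frac{S_d(P,\rho)}{k+1}. \tag{7}$$

*For every $k$, no smaller factor is possible, even with any number of literal anchors and any radius.*

The known residual bound spends a factor $k+1$ on the radius alone and may leave no progress. Theorem 2 shows that the same factor pays for both the radius and the task.

To select the anchors, add a rescaled copy of $d$ to the pool and take a maximum-volume subset. A volume inequality forces this subset to contain $d$. Its other members are the anchors (Appendix B).

## 5 A RANK-FREE PRICE FOR GLOBAL RISK

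In the example showing that Theorem 2 is sharp, the aggregate spreads a small drift over $k+1$ inputs. Anchoring $k$ of them concentrates it on the last. Since that input has little mass, a small additional risk allowance might remove the dependence on $k$. This holds for every pool.

**Theorem 3 (Global-risk price).** *There is a function $\Gamma$ on $(0,1)$ with*

$$\Gamma(\eta)\le7/\eta,\qquad \lim_{\eta\downarrow0}\eta\,\Gamma(\eta)=1,$$

*such that every region $(P,\rho)$ and task $d$ admit a literal region with $\rho'\le\rho$ and*

$$D(P_I,\rho')\le D(P,\rho)+\eta,\qquad S_d(P_I,\rho')=\frac{S_d(P,\rho)}{\Gamma(\eta)}. \tag{8}$$

*No factor below $1/\eta-1$ is possible, even for affine models in which the comparator has an empty envelope and the replacement need only satisfy $R\le\eta$.*

Thus a comparator certified at level $\epsilon$ by either route has a literal replacement with flip risk at most $\epsilon+\eta$.

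The proof minimizes a concave drift penalty at fixed task progress and anchors the examples whose drift vanishes. Second-order optimality then controls every direction left free (Appendix C). Only the comparator's best task update enters the argument. It therefore turns a single update with small two-sided drift risk into an entire literal region.

## 6 SAMPLED POOLS AND REGULAR GRADIENTS

Now let $\nu$ be a population with $\mathbb E\|g\|^2<\infty$, and let the pool contain $N$ independent draws. The comparator and task are fixed before sampling.

**Transferring the two certificates.** Suppose the gate uses a matrix $\overline C$ within $\xi\kappa_{\overline C}(P)$ of the pool's second moment in operator norm. Then Theorem 1 gives a replacement for that gate at price $(1+\sqrt k)\sqrt{1+2\xi}$. For $N>k$, the replacement from Theorem 2 increases the population envelope mass by at most

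$$\frac{k\log(N+1)+\log(1/\delta)}{N-k} \tag{9}$$

with probability at least $1-\delta$ (Appendix D.1).

**When the price is constant.** The rank can also be removed from the spectral price if no direction concentrates its drift on a rare set.

**Theorem 4 (Regular populations).** *Let $C=\mathbb E_\nu gg^\top$. Suppose that, for some $\alpha,\pi\in(0,1]$,*

$$\nu\{|g^\top v|\ge\alpha\sqrt{v^\top Cv}\}\ge\pi\quad\text{for every }v. \tag{10}$$

*Let $(P,\rho)$ have any rank, with $\tau=\kappa_C(P)>0$. If $0<\delta<1$ and*

$$N\ge8\pi^{-2}\big(\operatorname{tr}C/\tau+\log(1/\delta)\big),$$

*then, with probability at least $1-\delta-1/N$, the pool yields a literal region that satisfies (5) for the population matrix $C$ and has progress at least $\alpha\pi S_d(P,\rho)/56$.*

Every Gaussian law, with any mean and covariance, satisfies (10) with $\alpha=1/2$ and $\pi=3/16$. A pool of size proportional to $\operatorname{tr}C/\tau$, plus a confidence term, then recovers a universal fraction of the aggregate's progress. None of its gradients needs to resemble an aggregate normal. We have not optimized the constant.

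## 7 THE DIFFICULTY OF CHOOSING THE BEST SUBSET

A particular pool may contain a much better subset than the worst-case bounds promise. Take equal weights, equal affine margins, and $G$ of full column rank. Up to fixed factors, the progress allowed by the spectral gate and by an empty envelope is, respectively,

$$V_2(P)=\frac{\|Pd\|}{\|GP\|_{\rm op}},\qquad V_\infty(P)=\frac{\|Pd\|}{\max_i\|Pg_i\|}. \tag{11}$$

Both are defined as zero when $P=0$.

**Theorem 5 (Approximability).** *For rational $G$ and $d$, polynomial-time algorithms approximate $\max_I V_2(P_I)$ within $\sqrt{2p+2}$ and $\max_I V_\infty(P_I)$ within $2p$. For every fixed $\xi\in(0,1/2)$, approximation within $p^{1/2-\xi}$ and $p^{1-\xi}$, respectively, is NP-hard.*

The reduction chains copies of a directed graph (Appendix E). A Hamiltonian path lets one literal design collect progress from every copy. Without such a path, the contributions decay geometrically.

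## 8 LIMITS AND IMPLICATIONS

**Two tasks have no finite price.** Take equal weights, unit affine margins, and $G=\operatorname{diag}(M^2,M,1)$ with $M\ge1$. Let the unit tasks be $d_1=e_2$ and $d_2\propto e_1+e_3/M$. The segment with endpoints $\pm\frac12(0,1/M,1)$ is a rank-two aggregate region. All its drifts are at most $1/2$, and it offers progress at least $1/(3M)$ on each task.

A literal region with no larger mean-square drift, or with flip risk below $1/3$, has all drifts at most one. To serve $d_1$, it must leave $e_2$ free, so its radius is at most $1/M$. If $e_1$ is anchored, progress on $d_2$ is at most $M^{-2}$. If $e_1$ is free, the radius itself is at most $M^{-2}$. The worst-task loss is therefore at least $M/3$. Root-mean-square progress over any bank still has price $1+\sqrt k$, by (6).

**The spectral replacement can need many examples.** Let $w=\mathbf 1/\sqrt p$ and $G=\mathrm{Id}+(M-1)ww^\top$, and take a unit task $d\perp w$. One aggregate normal, $w$, gives $V_2=1$. For $|I|<p$, evaluating the drift of the free vector $G^{-1}\mathbf 1_{I^c}$ gives

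$$V_2(P_I)^2\le |I|/p+M^{-2}.$$

For large $M$, any constant fraction of the progress requires $\Omega(p)$ literal anchors. This is the familiar obstruction in spectral subset selection (Boutsidis et al., 2011).

**What remains limited.** Progress is measured at the base model and does not predict final accuracy. The pool must represent the protected distribution. The lower bounds concern exact enforcement, and positive anchor tolerances define a different problem. Theorems 2–4 use global optimizers, for which we claim no efficient algorithm. We report no experiments.

## 9 CONCLUSION

For one task, an aggregate design gives a quantitative guarantee on what actual examples can achieve. The price is $1+\sqrt k$ for the spectral gate, $1+k$ for the envelope, and asymptotically $1/\eta$ when additional risk $\eta$ is allowed. When one region must serve several tasks individually, aggregates can be arbitrarily better.

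## A THE SPECTRAL PRICE: PROOF OF THEOREM 1

The volume of a list of vectors is the square root of its Gram determinant. The empty list has volume one. Appending a vector multiplies the volume by that vector's distance from the previous span.

### A.1 A distribution over passing regions

If $\tau=0$, anchor the whole pool and keep the radius. Then $P_I\succeq P$ and $\kappa_C(P_I)=0$.

Otherwise, put $\lambda=\tau/\sqrt k$ and $u_i=\sqrt{\nu_i/\lambda}\,g_i$. Let $\mathbb E_0$ denote expectation when $I$ has probability proportional to $\operatorname{vol}(u_I)^2$. Expansion in principal minors gives

$$\sum_I\operatorname{vol}(u_I)^2=\det(\mathrm{Id}+C/\lambda).$$

Append any vector $z$ to the list and subtract this identity from the resulting one:

$$\sum_I\operatorname{vol}(u_I)^2\|P_Iz\|^2=\det(\mathrm{Id}+C/\lambda+zz^\top)-\det(\mathrm{Id}+C/\lambda).$$

The determinant lemma now gives

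$$\mathbb E_0P_I=\lambda(C+\lambda\,\mathrm{Id})^{-1}. \tag{12}$$

Let $C_+$ be the part of the spectral decomposition of $C$ with eigenvalues above $\tau$. Courant–Fischer gives $\operatorname{rank}C_+\le k$. Define

$$t_I=\tau+\operatorname{tr}(P_IC_+),\qquad \rho_I=\rho\sqrt{\tau/t_I}.$$

Since $C\preceq C_++\tau\,\mathrm{Id}$, we have $t_I\ge\max\{\tau,\kappa_C(P_I)\}$. This proves (5). Equation (12) gives $\mathbb E_0t_I\le\tau+k\lambda$.

Multiply the probability of each $I$ by $t_I/\mathbb E_0t_I$. Under the new law,

$$\mathbb E[\rho_I^2P_I]=\frac{\rho^2\tau\,\mathbb E_0P_I}{\mathbb E_0t_I}\succeq\frac{\rho^2\tau\lambda}{\tau+k\lambda}(C+\lambda\,\mathrm{Id})^{-1}.$$

The inequality $\|(C+\lambda\,\mathrm{Id})^{1/2}P\|_{\rm op}^2\le\tau+\lambda$ is equivalent to $P\preceq(\tau+\lambda)(C+\lambda\,\mathrm{Id})^{-1}$. Finally,

$$\frac{(\tau+k\lambda)(\tau+\lambda)}{\tau\lambda}=(1+\sqrt k)^2.$$

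This proves (6). Evaluating its quadratic forms at $d$ gives the progress bound.

### A.2 Deterministic selection

Set $\theta=\mathbb E_0\|P_Id\|^2/\mathbb E_0t_I$ and $Y_I=\|P_Id\|^2-\theta t_I$. Then $Y_I$ is affine in $P_I$ and has mean zero.

Suppose an independent set of rows $A$ has been included, $B$ is undecided, and all other rows have been excluded. Factoring out $\operatorname{vol}(u_A)^2$ leaves the same sampling rule on $(P_Au_i)_{i\in B}$. By (12), the conditional mean of $P_I$ is

$$P_A\Big(\mathrm{Id}+\sum_{i\in B}P_Au_iu_i^\top P_A\Big)^{-1}.$$

Decide the rows in turn, always taking a positive-probability branch that does not lower the conditional mean of $Y_I$. The final set has $Y_I\ge0$. Its squared progress is at least $\rho^2\tau\theta\ge S_d(P,\rho)^2/(1+\sqrt k)^2$.

### A.3 A matching example for every rank

Take equal weights, $n\ge2$, $M>1$, and $w=\mathbf 1/\sqrt n\in\mathbb R^n$. On $\mathbb R^k\oplus\mathbb R^n$, set

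$$G=\operatorname{diag}(M,\ldots,M^k)\oplus A,\qquad A=\mathrm{Id}-(1-n^{-1/2})ww^\top,\qquad d=(M,\ldots,M^k;w).$$

Since $G$ is invertible, every subspace is an aggregate free space. At equal values of $\rho^2\kappa_C(P)$, progress is proportional to $V_2(P)$ from (11).

Every nonzero literal free space falls into one of three cases.

1. One of the first $k$ rows is unanchored. If $j$ is the largest such index, then $\|GP_I\|_{\rm op}\ge M^j$ and $\|P_Id\|^2\le\sum_{i=0}^jM^{2i}$. Hence $V_2(P_I)\le(1-M^{-2})^{-1/2}$.
2. Those rows are all anchored, and the free dimension is at least two. The free space meets $0\oplus w^\perp$ nontrivially, so $\|GP_I\|_{\rm op}\ge1\ge\|P_Id\|$.
3. Those rows are all anchored, and the free space is a line. It is spanned by some $h=(0;A^{-1}e_i)$, for which $\|Gh\|=d^\top h=1$. Hence $V_2(P_I)=1$.

For the comparator, put

$$a=\sqrt{(1-1/n)/k},\qquad x=(aM^{-1},\ldots,aM^{-k};w).$$

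Then $\|Gx\|=1$ and $1\le\|x\|^2\le1+M^{-2}$. Let $P$ project onto $\operatorname{span}(x)\oplus(0\oplus w^\perp)$, which has codimension $k$. These two summands are orthogonal, as are their images under $G$. Thus $\|GP\|_{\rm op}=1$ and

$$V_2(P)\ge\frac{d^\top x}{\|x\|}\ge\frac{1+\sqrt{k(1-1/n)}}{\sqrt{1+M^{-2}}}.$$

Letting $n,M\to\infty$ proves sharpness. ∎

## B THE POINTWISE PRICE: PROOF OF THEOREM 2

### B.1 A volume inequality

**Lemma 6.** *Let $P$ be an orthogonal projector with a $k$-dimensional kernel. For vectors $s_0,\ldots,s_{k+1}$, let $v_j$ be the volume of the list with $s_j$ omitted. Then*

$$v_0\|Ps_0\|\le\sum_{j=1}^{k+1}v_j\|Ps_j\|. \tag{13}$$

*Proof.* If the vectors are dependent, either all $v_j$ vanish or Cramer's rule gives $\sum_j\pm v_js_j=0$. Apply $P$ and the triangle inequality.

Otherwise, let $W$ be their span, $P_W$ its projector, and $v$ their volume. Their dual basis $h_j\in W$ has $\|h_j\|=v_j/v$, and

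$$X:=PP_W=\sum_{j=0}^{k+1}(Ps_j)h_j^\top.$$

The matrix $X$ is a contraction and fixes $W\cap\operatorname{range}P$, which has dimension at least two. Therefore $\sigma_1(X)=\sigma_2(X)=1$.

Put $Y=(Ps_0)h_0^\top$, which has rank at most one. Mirsky's (1960) inequality for the nuclear norm states that $\|X-Y\|_*\ge\sum_j|\sigma_j(X)-\sigma_j(Y)|$. Hence

$$\|Y\|_{\rm op}\le\big|1-\|Y\|_{\rm op}\big|+1\le\|X-Y\|_*\le\sum_{j\ge1}\|Ps_j\|\,\|h_j\|.$$

Multiplying by $v$ proves (13). ∎

### B.2 Selecting the anchors

Write $\mu_i=m_i-L\rho^2/2$, and let $U$ be the complement of $\mathcal E(P,\rho)$. For $i\in U$, we have $\rho\|Pg_i\|<\mu_i$. Since the pool is finite, there is $c>1$ such that

$$a_i=c\rho g_i/\mu_i\quad\text{satisfies}\quad\|Pa_i\|<1\qquad(i\in U).$$

Rescale $d$ so that $\|Pd\|=k+1$. Among sublists of $(d,(a_i)_{i\in U})$ with at most $k+1$ members, choose $Z$ of maximum volume. Its volume is at least one.

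Suppose $Z$ omits $d$. If $|Z|=k+1$, apply Lemma 6 with $s_0=d$. Maximality gives $v_j\le v_0$, so

$$\|Pd\|\le\sum_{s\in Z}\|Ps\|<k+1.$$

If $|Z|\le k$, write $d=\sum_{s\in Z}c_ss+e$ with $e\perp Z$. Appending $d$ multiplies the volume by $\|e\|$. Exchanging $s$ for $d$ multiplies it by at least $|c_s|$. All these factors are at most one, so

$$\|Pd\|\le1+\sum_{s\in Z}\|Ps\|<k+1.$$

Both cases contradict the normalization.

Thus $Z=(d,(a_i)_{i\in I})$ with $|I|\le k$. Neither deleting $d$ nor exchanging it for an $a_i$ increases the volume. Consequently,

$$\|P_Id\|\ge1,\qquad \|P_Id\|\ge\|P_Ia_i\|\quad(i\in U).$$

Set $\rho'=\rho/\|P_Id\|\le\rho$. The new progress is $\rho=S_d(P,\rho)/(k+1)$. For $i\in U$,

$$\rho'\|P_Ig_i\|\le\mu_i/c<m_i-L\rho'^2/2.$$

This proves (7).

### B.3 A matching example with actual flips

We use a shifted simplex, as in Deshpande et al. (2006). Let $n=k+1$ and $d=w=\mathbf 1/\sqrt n$. Take equal weights, unit affine margins, and

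$$g_i=n^{3/2}(e_i-\mathbf 1/n)+w\qquad(i=1,\ldots,n).$$

The differences $g_i-g_j$ define a rank-$k$ aggregate with free line $\operatorname{span}(w)$. Since $g_i^\top w=1$, every radius $\rho<1$ gives an empty envelope and progress $\rho$.

Consider a literal region with $R<1/n$. It flips no example, so symmetry gives $|g_i^\top\Delta|<1$ for all $i$ and all permitted $\Delta$.

If its free dimension is at least two, there is a free unit vector $v\perp w$. Then $\max_i|g_i^\top v|=n^{3/2}\|v\|_\infty\ge n$, so the radius and progress are below $1/n$.

If its free dimension is one, only one row $g_i$ is unanchored. Since $\sum_jg_j=nw$, every permitted update has $n|d^\top\Delta|=|g_i^\top\Delta|<1$. Progress is again below $1/n$.

Letting $\rho\uparrow1$ proves sharpness. ∎

## C THE GLOBAL-RISK PRICE: PROOF OF THEOREM 3

### C.1 From one update to a literal region

**Lemma 7.** *Let $\eta\in(0,1)$ and $\phi(r)=T(1-e^{-r/T})$. Suppose $T,\beta,\Gamma>0$ satisfy*

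$$\Gamma\ge\sqrt2\,e^{1/\beta},\qquad \eta\,\phi(\Gamma)\ge1+\beta/2+\sqrt{\eta T\beta}. \tag{14}$$

*Take finitely many vectors $a_i$ with weights $\nu_i>0$. Suppose $\|x\|\le1$, $d^\top x=1$, and $\sum_i\nu_i|a_i^\top x|\le1$. Then there are a subset $I$ of these vectors and $s\le1$ such that $s\|P_Id\|=1/\Gamma$ and*

$$\nu\{i:|a_i^\top v|\ge1\}\le\eta\quad\text{for every }v\in\mathcal K(P_I,s).$$

*Proof.* On the hyperplane $d^\top y=1$, minimize

$$F(y)=\sum_i\nu_i\phi(|a_i^\top y|)+\frac\beta2\log(1+\|y\|^2).$$

A minimizer $y$ exists because $F$ is continuous and coercive. Since $\phi(r)\le r$, we have $F(y)\le F(x)\le1+(\beta/2)\log2$. Both terms of $F$ are nonnegative, so

$$\sum_i\nu_i\phi(|a_i^\top y|)\le1+\beta/2,\qquad \|y\|\le\sqrt2e^{1/\beta}\le\Gamma. \tag{15}$$

Let $I=\{i:a_i^\top y=0\}$ and $w_i=\phi'(|a_i^\top y|)\in(0,1]$. If $P_Iu=u$ and $d^\top u=0$, then $F(y+tu)$ is smooth near $t=0$, because the anchored terms vanish identically. Its second derivative there is nonnegative. We have $\phi''=-\phi'/T$, and the logarithmic term has second derivative at most $\beta\|u\|^2/(1+\|y\|^2)$. Therefore

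$$\sum_i\nu_iw_i(a_i^\top u)^2\le\frac{T\beta\|u\|^2}{1+\|y\|^2}. \tag{16}$$

Put $e=P_Id$ and $s=1/(\Gamma\|e\|)$. Since $e^\top y=1$, (15) gives $s\le1$. Fix $v\in\mathcal K(P_I,s)$ and write

$$z=\Gamma v=ty+u,\qquad t=e^\top z.$$

Then $|t|\le1$, $P_Iu=u$, and $d^\top u=0$. To bound $u$, let $z_\perp,y_\perp$ be the components orthogonal to $e$. We have $u=z_\perp-ty_\perp$ and $\|z\|^2=\|z_\perp\|^2+t^2/\|e\|^2$. Cauchy–Schwarz gives

$$\|u\|\le\|z\|\sqrt{1+\|e\|^2\|y_\perp\|^2}=\|z\|\,\|e\|\,\|y\|\le\|y\|.$$

Thus the right side of (16) is at most $T\beta$.

Let $q$ be the mass of $\{i:|a_i^\top v|\ge1\}$. Each such $i$ has $\Gamma\le|a_i^\top y|+|a_i^\top u|$. Monotonicity and concavity imply

$$\phi(\Gamma)\le\phi(|a_i^\top y|)+w_i|a_i^\top u|.$$

Sum over these indices with weights $\nu_i$. Equations (15) and (16), with Cauchy–Schwarz, give

$$q\,\phi(\Gamma)\le1+\beta/2+\sqrt{qT\beta}.$$

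After division by $q$, the right side is strictly decreasing in $q$. Hence $q>\eta$ would contradict (14). ∎

### C.2 Parameters

For every $\eta$, the choice $\beta=1$, $T=6/\eta$, and $\Gamma=7/\eta$ satisfies (14), since

$$7>\sqrt2e,\qquad 6(1-e^{-7/6})>4>3/2+\sqrt6.$$

For small $\eta$, put

$$z=\big(\log(1/(2\eta))\big)^{-1/3},\qquad \beta=z^3,\qquad T=\frac1{z\eta},\qquad \Gamma=\frac{1+2z}{\eta}.$$

The first condition holds because $e^{1/\beta}=1/(2\eta)$. For the second, $\phi(r)\ge r-r^2/(2T)$ gives

$$\eta\phi(\Gamma)\ge1+2z-\frac z2(1+2z)^2\ge1+z+\frac{z^3}2$$

once $z$ is sufficiently small. These choices define the required function $\Gamma(\eta)$.

### C.3 Application and sharpness

Rescale $d$ so that $\|Pd\|=1$, and set $x=Pd$. With $\mu_i=m_i-L\rho^2/2$, let

$$U=\{i:\rho|g_i^\top x|<\mu_i\}.$$

The complement of $U$ has mass at most $D(P,\rho)$. Apply Lemma 7 to $a_i=\rho g_i/\mu_i$ for $i\in U$, keeping the original weights, and put $\rho'=s\rho$.

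For $\Delta=\rho v\in\mathcal K(P_I,\rho')$, an index $i\in U$ contributes to (4) only if $|a_i^\top v|\ge1$. These indices have mass at most $\eta$. The progress is $\rho/\Gamma$, proving (8).

For $\eta<1/2$, use Appendix B.3 with $n=\lceil1/\eta\rceil-1$. Then $\eta<1/n$, so the price is at least $n\ge1/\eta-1$. For $\eta\ge1/2$, it suffices to show that the price is at least one. This holds for a single example whose gradient is $d$, since every region with $R<1$ has progress below that example's margin. ∎

## D SAMPLED POOLS

### D.1 Transferring Theorems 1 and 2

Let $\widehat C$ be the pool's second moment, $\tau=\kappa_{\overline C}(P)$, and $\|\widehat C-\overline C\|_{\rm op}\le\xi\tau$. Applying Theorem 1 to the pool gives $\rho_I\le\rho$ and

$$\rho_I^2\kappa_{\overline C}(P_I)\le\rho^2\kappa_{\widehat C}(P)+\rho^2\xi\tau\le(1+2\xi)\rho^2\tau.$$

Dividing the radius by $\sqrt{1+2\xi}$ restores the gate.

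In Theorem 2, the radius equals $\rho_I=S_d(P,\rho)/((k+1)\|P_Id\|)$, so the selected examples determine the region. The population event $B_I=\mathcal E(P_I,\rho_I)\setminus\mathcal E(P,\rho)$ contains no pool example.

Fix an index set of size at most $k$ and condition on its examples. If $B_I$ is defined and has mass above $\eta$, the remaining draws all miss it with probability at most $e^{-\eta(N-k)}$. A union bound over at most $(N+1)^k$ sets proves (9).

### D.2 Proof of Theorem 4

Normalize $\|Pd\|=1$ and put $x=Pd$. The variable $|g^\top x|$ has second moment at most $\tau$. By Chebyshev's inequality, its pool mean is at most $2\sqrt\tau$, except with probability $1/N$.

On this event, apply Lemma 7 with $a=g/(2\sqrt\tau)$, the empirical weights, $\eta=\pi/2$, and $\Gamma=14/\pi$. Let $(I,s)$ be the result.

The function $\psi(t)=\min\{1,(|t|-1)_+\}$ is 1-Lipschitz and takes values in $[0,1]$. Symmetrization, Rademacher contraction, and bounded differences give, with probability at least $1-\delta$,

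$$\sup_{\|v\|\le1}\Big[\mathbb E\psi(a^\top v)-\frac1N\sum_i\psi(a_i^\top v)\Big]\le2\sqrt{\frac{\mathbb E\|a\|^2}{N}}+\sqrt{\frac{\log(1/\delta)}{2N}}<\frac\pi2.$$

The last inequality uses $\mathbb E\|a\|^2=\operatorname{tr}C/(4\tau)$ and the assumed sample size.

For $v\in\mathcal K(P_I,s)$, the empirical mean of $\psi$ is at most $\pi/2$. Hence $\nu\{|g^\top v|\ge4\sqrt\tau\}<\pi$. Condition (10) forces $\alpha\sqrt{v^\top Cv}<4\sqrt\tau$. The radius $\rho_I=\rho s\alpha/4$ therefore satisfies (5), and its progress is $\rho\alpha/(4\Gamma)=\alpha\pi S_d(P,\rho)/56$.

Finally, every Gaussian scalar $Z$ has $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. Paley–Zygmund applied to $Z^2$ gives the stated Gaussian constants. ∎

## E APPROXIMABILITY: PROOF OF THEOREM 5

### E.1 Algorithms

For $V_2$, put $C=G^\top G$. Cauchy–Schwarz gives $V_2(P)^2\le d^\top C^{-1}d$ for every $P$. Run Appendix A.2 with

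$$\lambda=1/\operatorname{tr}(C^{-1}),\qquad u_i=g_i/\sqrt\lambda,\qquad t_I=\lambda+\operatorname{tr}(P_IC).$$

Since $\lambda\le\lambda_{\min}(C)$, (12) gives $\mathbb E_0\|P_Id\|^2\ge\lambda d^\top C^{-1}d/2$ and $\mathbb E_0t_I\le(p+1)\lambda$. Also $t_I\ge\|GP_I\|_{\rm op}^2$. The output therefore has $V_2(P_I)^2\ge d^\top C^{-1}d/(2p+2)$. Every matrix used in the conditional expectations is rational and has polynomial bit length.

For $V_\infty$, use the exchange procedure for barycentric spanners (Awerbuch and Kleinberg, 2008), holding $d$ fixed. Complete $d$ to a basis with $p-1$ rows, indexed by $I$. Exchange a row whenever this more than doubles the absolute determinant. Rational determinant bounds limit the number of exchanges to a polynomial.

At termination, every row has an expansion

$$g_i=\sum_{j\in I}c_{ij}g_j+b_id,\qquad |c_{ij}|\le2,$$

and $V_\infty(P_I)=1/\max_i|b_i|$. If $P_*$ is optimal with value $V_*$, then $x=P_*d/\|P_*d\|^2$ satisfies $d^\top x=1$ and $|g_i^\top x|\le1/V_*$. Evaluating the expansion at $x$ gives $|b_i|\le(2p-1)/V_*$.

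### E.2 The reduction

Take a directed graph with $n+1\ge3$ vertices, arc set $E$, and distinct terminals $s,t$, with no arc entering $s$. Deciding whether it has a directed Hamiltonian path from $s$ to $t$ is NP-complete.

A *flow* is a signed vector $f\in\mathbb R^E$ conserved at every nonterminal. Let $\operatorname{val}(f)$ be its net outflow at $s$, and put $\operatorname{len}(f)=n^{-1}\sum_ef_e$. For an integer $r$, let $X$ be the space of vectors

$$z=(y_0,f^1,y_1,\ldots,f^r,y_r)$$

in which each $f^j$ is a flow with $\operatorname{val}(f^j)=y_{j-1}$ and $\operatorname{len}(f^j)=y_j$. Define $\ell(z)=\sum_jy_j$ and $p=\dim X\le(|E|+2)r$. If $\ell$ vanishes on $X$, there is no Hamiltonian path, as Appendix E.3 shows.

Otherwise, let the first column of $G$ be a vector of $X$ with $\ell=1$. Let its remaining columns be $p$ times a reduced echelon basis of $X\cap\ker\ell$. Put $d=e_1$. Then

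$$d^\top v=\ell(Gv),\qquad \|Gv\|_\infty\ge p\|v\|_\infty\ge\|v\|\quad\text{when }v\perp d.$$

A literal free space corresponds, through $G$, to the vectors of $X$ that vanish on $I$. If it has dimension at least two, it contains a unit vector orthogonal to $d$, so both objectives are at most one. If it is a line with image spanned by $z$, then

$$V_q(P_I)=|\ell(z)|/\|z\|_q\qquad(q=2,\infty).$$

In that case $z$ is *minimal*: every vector of $X$ supported within its support is a multiple of $z$. Conversely, anchoring the zero coordinates of a minimal vector leaves such a line.

### E.3 The gap

**A Hamiltonian path exists.** Set every $y_j=1$, and let every $f^j$ be the path's indicator. This vector belongs to $X$. Conservation along the path and the equations between copies make it minimal. Therefore

$$\max_IV_\infty(P_I)\ge r+1,\qquad \max_IV_2(P_I)\ge\sqrt{\frac{r+1}{n+1}}.$$

**No Hamiltonian path exists.** Let $z$ be minimal. If $y_j=0$, setting all later coordinates to zero gives another vector of $X$. Minimality thus forces the nonzero $y_j$ to be consecutive.

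Suppose $y_{j-1}$ and $y_j$ are both nonzero. Since $f^j$ has nonzero value, its support contains a simple undirected path from $s$ to $t$. Let $\chi$ be that path's signed indicator, so $\operatorname{val}(\chi)=1$. The path has at most $n$ arcs, its first arc points forward, and it does not have $n$ forward arcs. Hence $|\operatorname{len}(\chi)|\le1-1/n$.

Replace $f^j$ by $y_{j-1}\chi$, and multiply all coordinates from $y_j$ onward by $y_{j-1}\operatorname{len}(\chi)/y_j$. The new vector lies in $X$, is supported within the support of $z$, and has the same nonzero coordinate $y_{j-1}$. By minimality, it equals $z$. Thus

$$|y_j|\le(1-1/n)|y_{j-1}|.$$

Summing the geometric series gives $|\ell(z)|\le n\|z\|_\infty\le n\|z\|_2$. Both optima are at most $n$.

The gaps between the two cases are at least $r/n$ for $V_\infty$ and $\sqrt{r/(n+1)}/n$ for $V_2$. Choose $r=(n+|E|)^c$, with the integer $c$ sufficiently large in terms of $\xi$. The construction has polynomial size, and the gaps exceed $p^{1-\xi}$ and $p^{1/2-\xi}$, respectively. ∎
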